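# Learning along the Most Uncertain Direction: an Inscribed Ellipsoid Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian active learning with binary responses, the Directional Uncertainty Reduction Maximization (DURM) algorithm of Heo et al. (2026) asks the query most sensitive to the least certain direction of the posterior. In the logistic model, its posterior concentration rate is known to be optimal when the prior is Gaussian and the query directions fill a Euclidean ball. We analyze it without either restriction. For general query sets and a broad class of priors, DURM is strongly consistent, and its rate is at least a constant determined by an inscribed ellipsoid. When offsets are free and the directions form a symmetric convex body, this constant is the exact worst case over implementations with vanishing eigenvalue error, and it is optimal only for the ball. Coincidence of the D- and E-optimal designs does not make DURM optimal. On the ball, we find the exact second-order term and prove that no algorithm improves it on a set of parameters of positive measure.

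## 1. Introduction

A platform meeting a new user can ask only a few questions, so it should ask about whatever it currently knows least. DURM does this with one eigenvector computation and one directional derivative per candidate query.

Heo et al. (2026, Theorems 4.5 and 4.6) prove that DURM attains the best possible concentration rate, $\alpha^2/(4d)$, in a $d$-dimensional logistic model. They assume a Gaussian prior, query directions filling a ball of radius $\alpha$, and free offsets. These assumptions keep the eigenvectors of the posterior Hessian fixed, and the problem splits into $d$ scalar problems. The splitting is lost for finite question pools and for mixture or Student priors, all of which appear in their experiments. They leave explicit optimality conditions open, and suggest that DURM is optimal when the D- and E-optimal designs coincide and the posterior concentrates orthogonally enough.

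We obtain the following results.

1. **A general rate.** DURM is consistent on general query sets, including finite ones, and its rate is at least an explicit geometric constant $\rho$ (Theorem 4.2). The prior may be multimodal, and heavy-tailed if offsets are free. On the ball, $\rho=\alpha^2/(4d)$.
2. **Conditions for optimality.** With free offsets and approximate eigenvectors, $\rho$ is the exact worst-case rate on every symmetric convex body (Theorem 4.4). The suggested criterion fails by a factor approaching $d$ (Proposition 4.5). A covering condition, which finite sets of directions can meet, does give optimality (Theorem 4.6).
3. **Second-order optimality.** On the ball, the rate at time $t$ is $\frac{\alpha^2}{4d}-(\frac{\alpha^2}{4}+o(1))\frac{\log t}{t}$, and the second coefficient is also optimal (Theorems 4.7 and 4.8).

**Related work.** Ying & Wu (1997) and Chang & Ying (2009) prove consistency and efficiency of scalar adaptive designs, and Kim et al. (2025) obtain optimal error exponents. Lai & Robbins (1979) identify the logarithmic cost of scalar adaptive design, which is the ancestor of our second-order term.

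In several dimensions, adaptive versions of the algorithm of Wynn (1970) and related greedy rules are asymptotically optimal (Pronzato, 2010; Freise et al., 2021; Li & Zhao, 2024; Lee & Li, 2026). These results concern smooth design criteria on compact parameter spaces. They do not cover DURM, which follows a single supergradient of the smallest eigenvalue, a criterion that is not differentiable where eigenvalues meet.

Our proofs adapt several known tools. The barrier potential comes from Batson et al. (2012), and Spielman & Srivastava (2012) use a weighted form. Extremal inscribed ellipsoids and their isotropic contact measures are studied by Klartag (2003). We also use mixture martingales (Robbins, 1970), fractional likelihood bounds in the style of Barron & Cover (1991), the elliptical potential argument (see Abbasi-Yadkori et al., 2011), and the coding lower bound of Rissanen (1984).

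## 2. Problem and Preliminaries

### 2.1. Problem Setup

**Response model.** The unknown parameter is $\theta^*\in\mathbb R^d$. A query $x=(a,b)$ has a direction $a\in\mathbb R^d$ and an offset $b\in\mathbb R$. The query set $\mathcal X$ is closed, and its directions span $\mathbb R^d$ and satisfy $\|a\|\le\alpha$. An algorithm chooses $x_t=(a_t,b_t)\in\mathcal X$ as a function of the past data $\mathcal D_{t-1}$, with repetitions allowed. It then observes $y_t\sim\mathrm{Bern}(f(x_t,\theta^*))$, where

$$f(x,\theta)=\phi(a^\top\theta+b),\qquad \phi(z)=1/(1+e^{-z}).$$

Put $g=f(1-f)\le 1/4$, so that $\nabla_\theta f=ga$. Differentiation shows that

$$\log f,\ \log(1-f)\text{ and }\log g\text{ are }\alpha\text{-Lipschitz in }\theta.\tag{1}$$

We measure the sensitivity of the query set by

$$\sigma_\theta(u):=\max_{x\in\mathcal X}2|\nabla_\theta f(x,\theta)^\top u|,\qquad r(\theta):=\min_{\|u\|=1}\sigma_\theta(u)>0.$$

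**Bayesian framework.** A prior density $p$ is *admissible* if it is positive and $C^2$, satisfies $p(\theta)\le C(1+\|\theta\|)^{-d-\nu}$ for some $C,\nu>0$, and

$$\sup_\theta\ p(\theta)^\varepsilon\left(\|\nabla^2\log p(\theta)\|+1/r(\theta)\right)<\infty\quad\text{for every }\varepsilon>0.\tag{2}$$

The prior is admissible throughout. Let $\hat\theta_t$ be any maximizer of $p(\theta\mid\mathcal D_{t-1})$. The negative Hessian of the log-posterior at this point is

$$\Lambda_t=-\nabla^2\log p(\hat\theta_t)+\sum_{s<t}g(x_s,\hat\theta_t)a_sa_s^\top\succeq0.$$

### 2.2. Examples of admissible priors

**Example 1 (Arbitrary query sets).** By (1), $r(\theta)\ge r(0)e^{-\alpha\|\theta\|}$. A finite mixture of nondegenerate Gaussians has Gaussian tails and $\|\nabla^2\log p\|=O(1+\|\theta\|^2)$. It is therefore admissible for every $\mathcal X$.

**Example 2 (Cylindrical query sets).** If $\mathcal X=K\times\mathbb R$, then $\sigma_\theta(u)=\frac12\max_{a\in K}|a^\top u|$ and $r$ is constant. Every multivariate Student prior, including the Cauchy prior, is then admissible as well.

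## 3. Algorithm

**Algorithm 1** (DURM; Heo et al., 2026). For $t=1,2,\dots$:

1. Compute $\hat\theta_t$ and $\Lambda_t$.
2. Take a unit eigenvector $u_t$ for $\lambda_{\min}(\Lambda_t)$.
3. Ask $x_t\in\arg\max_{x\in\mathcal X}|\nabla_\theta f(x,\hat\theta_t)^\top u_t|$ and observe $y_t$.

**Inexact directions.** An *inexact DURM algorithm* may use in step 2 any unit vectors such that, almost surely,

$$u_t^\top\Lambda_tu_t\le(1+o(1))\lambda_{\min}(\Lambda_t).$$

This covers eigensolvers whose relative error tends to zero. It also covers Algorithm 1 itself, which we call *exact* DURM, with any tie-breaking.

## 4. Analysis

Proofs appear in Appendix A. Statements hold for every $\theta^*$ unless we say otherwise.

**Definition 4.1.** Following Heo et al., the *posterior concentration rate* is $H_t:=(\det\Lambda_t)^{1/d}/t$. Let $\mathcal M$ be the closed convex hull of $\{g(x,\theta^*)aa^\top:x\in\mathcal X\}$. The D- and E-optimal values are

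$$H^*:=\max_{M\in\mathcal M}(\det M)^{1/d},\qquad\lambda^*:=\max_{M\in\mathcal M}\lambda_{\min}(M).$$

The *inscribed ellipsoid value* is

$$\rho:=\max\left\{\frac1{\operatorname{tr}A^{-1}}:\ A\succ0,\ \ u^\top Au\le\sigma_{\theta^*}(u)^2\text{ for all }u\right\}.$$

The constraint says that the ellipsoid $\{z:z^\top A^{-1}z\le1\}$ lies in the closed convex hull of the vectors $\pm2\nabla_\theta f(x,\theta^*)$. The matrix $r(\theta^*)^2I$ is feasible, and the feasible matrices doing at least as well form a compact set. So the maximum is attained, and $\rho\ge r(\theta^*)^2/d>0$.

### 4.1. General query sets

Our main theorem is the following.

**Theorem 4.2.** *Under any inexact DURM algorithm, almost surely $\hat\theta_t\to\theta^*$ and*

$$\liminf_{t\to\infty}H_t\ \ge\ \liminf_{t\to\infty}\frac{\lambda_{\min}(\Lambda_t)}t\ \ge\ \rho.$$

The accompanying upper bound does not require the algorithm to be consistent.

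**Theorem 4.3.** *Under any algorithm, almost surely $\limsup H_t\le H^*$ and $\limsup\lambda_{\min}(\Lambda_t)/t\le\lambda^*$.*

For $\mathcal X=\{\|a\|\le\alpha\}\times\mathbb R$ we have $\rho=H^*=\alpha^2/(4d)$. Hence the main theorem of Heo et al. holds for every admissible prior and with inexact directions.

### 4.2. Cylindrical query sets

Let $\mathcal X=K\times\mathbb R$. Then $\rho$, $\lambda^*$ and $H^*$ depend only on $K$. Under a Gaussian prior, each of $H^*$ and $\lambda^*$ is attained by some algorithm (Lemma A.5).

**Theorem 4.4.** *We have $\rho\ge\lambda^*/d$. If $K$ is an origin-symmetric convex body, then:*

1. *For every Gaussian prior, some inexact DURM algorithm has $\Lambda_t/t\to\rho I$ almost surely.*
2. *$\rho=\lambda^*$ if and only if $K$ is an ellipsoid, and $\rho=H^*$ if and only if $K$ is a Euclidean ball.*

Thus Theorem 4.2 is sharp for each such body. All inexact implementations are E-optimal precisely on ellipsoids, and all have the optimal concentration rate precisely on balls.

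Exact DURM can also lose almost the whole factor $d$, even when the posterior is a product measure at all times.

**Proposition 4.5.** *Let $d\ge2$, let $K$ be the unit $\ell_q$ ball with $2<q<\infty$, and let the prior be Gaussian with diagonal covariance. The D- and E-optimal designs coincide. Nevertheless, exact DURM, with eigenvector ties resolved by coordinate vectors, satisfies*

$$H_t\to\frac1{4d}=d^{2/q-1}H^*\quad\text{almost surely.}$$

This tie-breaking is the convention of Heo et al., so the proposition refutes their suggested criterion. The next condition is sufficient, and it allows $K$ to be finite.

**Theorem 4.6.** *Suppose every $a\in K$ has norm $\alpha$ and*

$$\max_{a\in K}(a^\top u)^2\ge(1-1/d)\alpha^2\quad\text{for every unit vector }u.$$

*Then every inexact DURM algorithm has $H_t\to H^*=\alpha^2/(4d)$ almost surely. For $d\ge2$, the constant $1-1/d$ cannot be lowered.*

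### 4.3. The Euclidean ball

Let $\mathcal X=\{\|a\|\le\alpha\}\times\mathbb R$, the query set of Heo et al.

**Theorem 4.7.** *Under exact DURM,*

$$H_t=\frac{\alpha^2}{4d}-\left(\frac{\alpha^2}4+o(1)\right)\frac{\log t}t\quad\text{almost surely.}$$

**Theorem 4.8.** *Under any algorithm, for Lebesgue-almost every $\theta^*$,*

$$H_t\le\frac{\alpha^2}{4d}-\left(\frac{\alpha^2}4-o(1)\right)\frac{\log t}t\quad\text{almost surely.}$$

In particular, this bound holds with probability one when $\theta^*$ is drawn from the prior.

## 5. Conclusion

In the logistic model, the guarantee of DURM is set by an inscribed ellipsoid, and on the ball the algorithm is optimal to second order. Two limitations remain. First, part 1 of Theorem 4.4 uses inexact directions, and exact DURM can do better on particular bodies and priors. Second, we do not extend the MIRT results of Heo et al. Our comparison of observed and Fisher information uses the logistic form of the Hessian.

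## Impact Statement

This work is theoretical. It indicates that the geometry of a question pool should be checked before DURM is deployed on it.

## A. Omitted Proofs

Statements about sample paths hold almost surely. Constants, including those in $O(\cdot)$, may depend on the path but not on time. Write $f_s=f(x_s,\theta^*)$, $g_s=g(x_s,\theta^*)$, and

$$J_t=\sum_{s<t}g_sa_sa_s^\top,\qquad n_t=3+\sum_{s<t}g_s.$$

Let $\ell_t(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta^*$ given $\mathcal D_{t-1}$.

### A.1. Proofs for Section 4.1

Define the squared Hellinger distances

$$h_s^2(\theta)=1-\sqrt{f_sf(x_s,\theta)}-\sqrt{(1-f_s)(1-f(x_s,\theta))},\qquad D_t(\theta)=\sum_{s<t}h_s^2(\theta).$$

**Lemma A.1.** *Under any algorithm, $-\log p(\hat\theta_t)\le C\log n_t$ and $D_t(\hat\theta_t)\le C\log n_t$.*

*Proof.* Choose $\beta\in[1/2,1)$ and $\kappa$ with $d<\kappa<\beta(d+\nu)$. The conditional mean of $e^{\beta(\ell_{s+1}-\ell_s)(\theta)}$ is convex in $\beta$. It equals $1-h_s^2(\theta)$ at $\beta=1/2$ and $1$ at $\beta=1$, so it is at most $1-2(1-\beta)h_s^2(\theta)$. Therefore

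$$Z_t(\theta)=\exp\{\beta\ell_t(\theta)+2(1-\beta)D_t(\theta)\}$$

is a nonnegative supermartingale. So is $\int Z_t(\theta)(1+\|\theta\|)^{-\kappa}d\theta$, which is consequently bounded in $t$.

We next bound the gradient of $\log Z_t$ near $\hat\theta_t$. At step $s$, call the less likely response under $\theta^*$ *rare*, taking the response $1$ in a tie. Let $m_s(\theta)$ be its probability under $\theta$, and let $\chi_s$ indicate that it occurs. Then $m_s(\theta^*)\le2g_s$. It follows that $\exp\sum_{s<t}(\chi_s-4g_s)$ is a supermartingale, so $\sum_{s<t}\chi_s\le Cn_t$.

By differentiation, the $s$th terms of $\ell_t$ and $D_t$ have gradients of norm at most $\alpha(\chi_s+m_s(\theta))$ and $\alpha(m_s(\theta^*)+m_s(\theta))$, respectively. Also $(\sqrt{m_s(\theta)}-\sqrt{m_s(\theta^*)})^2\le2h_s^2(\theta)$. For $\|\theta-\hat\theta_t\|\le1$, this and (1) give

$$m_s(\theta)\le e^\alpha m_s(\hat\theta_t)\le4e^\alpha\big(g_s+h_s^2(\hat\theta_t)\big).$$

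On that ball, $\log Z_t$ is thus Lipschitz with constant $L=C(n_t+D)\ge1$, where $D=D_t(\hat\theta_t)$. Restricting the bounded integral to the ball of radius $1/L$ about $\hat\theta_t$ yields

$$\beta\ell_t(\hat\theta_t)+2(1-\beta)D\le C+d\log(n_t+D)+\kappa\log(1+\|\hat\theta_t\|).$$

Put $P=-\log p(\hat\theta_t)$, which is bounded below. Since $\hat\theta_t$ maximizes the posterior, $\ell_t(\hat\theta_t)\ge P-C$. The tail condition gives $(d+\nu)\log(1+\|\hat\theta_t\|)\le P+C$. Hence

$$\Big(\beta-\frac\kappa{d+\nu}\Big)P+2(1-\beta)D\le C+d\log n_t+d\log(1+D).$$

Both coefficients on the left are positive, and $d\log(1+D)\le(1-\beta)D+C$. Both claims follow. □

Combining Lemma A.1 with (2), we get

$$\|\nabla^2\log p(\hat\theta_t)\|+1/r(\hat\theta_t)=O(n_t^\varepsilon)\quad\text{for every }\varepsilon>0.\tag{3}$$

The next lemma shows that $\Lambda_t$ is close to the true Fisher information, whether or not $\hat\theta_t$ is close to $\theta^*$.

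**Lemma A.2.** *Under any algorithm,*

$$\|\Lambda_t-J_t\|=O\big(\sqrt{n_t\log n_t}\big),\tag{4}$$

$$\min\{1,\|\hat\theta_t-\theta^*\|^2\}\,\lambda_{\min}(J_t)=O(\log n_t).\tag{5}$$

*Proof.* Write $f(x_s,\theta)=\sin^2\psi_s(\theta)$ with $\psi_s\in(0,\pi/2)$, and set $\Delta_s(\theta)=\psi_s(\theta)-\psi_s(\theta^*)$. Then $h_s^2=1-\cos\Delta_s\ge\Delta_s^2/3$. Since $\sqrt g=\frac12\sin2\psi_s$, we have $|\sqrt{g(x_s,\theta)}-\sqrt{g_s}|\le\sqrt3\,h_s(\theta)$. By Cauchy–Schwarz,

$$\sum_{s<t}|g(x_s,\hat\theta_t)-g_s|\le3D_t(\hat\theta_t)+2\sqrt{3n_tD_t(\hat\theta_t)}.$$

Lemma A.1 and (3) now give (4).

Next, $\nabla\psi_s=\frac12\sqrt{g(x_s,\theta)}\,a_s$. By (1), $h_s^2(\theta^*+w)\ge e^{-\alpha}g_s(a_s^\top w)^2/12$ whenever $\|w\|\le1$. Moreover, $h_s^2$ is nondecreasing along rays from $\theta^*$. Taking $w=(\hat\theta_t-\theta^*)/\max\{1,\|\hat\theta_t-\theta^*\|\}$ gives $w^\top J_tw\le12e^\alpha D_t(\hat\theta_t)$, which proves (5). □

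**Proposition A.3.** *Under any inexact DURM algorithm, $\hat\theta_t\to\theta^*$.*

*Proof.* The selection rule ensures

$$2g(x_t,\hat\theta_t)|a_t^\top u_t|\ge r(\hat\theta_t).\tag{6}$$

If $n_t$ were bounded, Lemma A.1 would make $\hat\theta_t$ bounded. Then (6) and (1) would keep $g_t$ away from zero, a contradiction. So $n_t\to\infty$.

By (3), (4) and (6), there is $t_0$ such that for $t\ge t_0$,

$$(a_t^\top u_t)^2\ge n_t^{-1/5},\qquad u_t^\top J_tu_t\le2\lambda_{\min}(J_t)+n_t^{2/3}.$$

Fix a large $T$ and let $L=\lambda_{\min}(J_T)+n_T^{2/3}$. For $t_0\le t<T$, Cauchy–Schwarz gives

$$\xi_t:=g_ta_t^\top(J_t+LI)^{-1}a_t\ge\frac{g_t(a_t^\top u_t)^2}{u_t^\top(J_t+LI)u_t}\ge\frac{g_tn_T^{-1/5}}{3L}.$$

Also $\xi_t\le\alpha^2/L\le1$. By the matrix determinant lemma,

$$\frac{(n_T-n_{t_0})n_T^{-1/5}}{6L}\le\sum_{t_0\le t<T}\log(1+\xi_t)\le\log\det(I+J_T/L)=O(\log n_T).$$

Thus $L\ge cn_T^{4/5}/\log n_T$, and so $\lambda_{\min}(J_T)\ge n_T^{3/4}$ for large $T$. Now apply (5). □

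The rate comes from a deterministic barrier argument.

**Lemma A.4.** *Let $(v_t)$ be a bounded sequence in $\mathbb R^d$ and $J_t=\sum_{s<t}v_sv_s^\top$. Let $u_t$ be unit vectors with $u_t^\top J_tu_t\le\lambda_{\min}(J_t)+o(t)$. Fix $B\succ0$ and $\lambda>0$. Suppose that every limit point $(u,v)$ of $(u_t,v_t)$ satisfies*

$$v^\top QBQv\ge\lambda\operatorname{tr}(QBQ)\quad\text{whenever }0\preceq Q\preceq I\text{ and }Qu=u.\tag{7}$$

*Then $\liminf\lambda_{\min}(J_t)/t\ge\lambda$.*

*Proof.* Fix $0<\mu<\mu'<\lambda$. There are $\eta>0$ and $t_0$ such that

$$v_t^\top QBQv_t\ge\mu'\operatorname{tr}(QBQ)\quad\text{if }t\ge t_0,\ 0\preceq Q\preceq I,\ u_t^\top Qu_t\ge1-\eta.\tag{8}$$

Otherwise, a convergent subsequence of counterexamples would have a limit with $u^\top Qu=1$. This forces $Qu=u$ and $\operatorname{tr}(QBQ)>0$, contradicting (7).

Fix $\varepsilon>0$ and a large $T$, and set

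$$c_t=\mu(t-t_0)-\varepsilon T,\qquad\Phi_t=\operatorname{tr}\big(B(J_t-c_tI)^{-1}\big).$$

We show by induction that $J_t\succ c_tI$ and $\Phi_t\le\operatorname{tr}B/(\varepsilon T)$ for $t_0\le t\le T$. Both hold at $t_0$.

If they hold at $t$, then $\lambda_{\min}(J_t)-c_t\ge\varepsilon T\lambda_{\min}(B)/\operatorname{tr}B$. Hence $\delta:=\lambda_{\min}(J_t)-c_{t+1}$ is at least a fixed positive multiple of $T$. In particular, $J_{t+1}\succ c_{t+1}I$.

Let $R=(J_t-c_{t+1}I)^{-1}$ and $Q=\delta R$, so that $0\preceq Q\preceq I$. By Jensen's inequality, uniformly in $t\le T$,

$$u_t^\top Qu_t\ge\frac{\delta}{u_t^\top J_tu_t-c_{t+1}}=\frac\delta{\delta+o(T)}\ge1-\eta.$$

So (8) gives $v_t^\top RBRv_t\ge\mu'\operatorname{tr}(BR^2)$. We also have $R-(J_t-c_tI)^{-1}\preceq\mu R^2$. By the Sherman–Morrison formula,

$$\Phi_{t+1}-\Phi_t\le\mu\operatorname{tr}(BR^2)-\frac{v_t^\top RBRv_t}{1+v_t^\top Rv_t}\le\Big(\mu-\frac{\mu'}{1+O(1/T)}\Big)\operatorname{tr}(BR^2)\le0.$$

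This completes the induction, and $\lambda_{\min}(J_T)>\mu(T-t_0)-\varepsilon T$. Let $T\to\infty$, then $\varepsilon\downarrow0$ and $\mu\uparrow\lambda$. □

**Proof of Theorem 4.2.** Consistency is Proposition A.3. Put $v_t=\sqrt{g_t}\,a_t$. By (4), $u_t^\top J_tu_t\le\lambda_{\min}(J_t)+o(t)$. Since $\sqrt{g_t}\ge2g_t$, the selection rule and (1) give

$$|v_t^\top u_t|\ge e^{-2\alpha\|\hat\theta_t-\theta^*\|}\sigma_{\theta^*}(u_t).$$

Let $A$ attain $\rho$. Every limit point $(u,v)$ then satisfies $(v^\top u)^2\ge u^\top Au$. For $Q$ as in (7), Cauchy–Schwarz yields

$$v^\top QA^{-1}Qv\ge\frac{(u^\top Qv)^2}{u^\top Au}\ge1=\rho\operatorname{tr}A^{-1}\ge\rho\operatorname{tr}(QA^{-1}Q).$$

Apply Lemma A.4 with $B=A^{-1}$ and $\lambda=\rho$. Conclude by (4) and $(\det\Lambda_t)^{1/d}\ge\lambda_{\min}(\Lambda_t)$. □

**Proof of Theorem 4.3.** The matrix $J_t/(t-1)$ lies in the compact set $\mathcal M$. By (4), $\Lambda_t/t$ is bounded and all its limit points lie in $\mathcal M$. □

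### A.2. Proofs for Section 4.2

Here $\mathcal M$ is the convex hull of $0$ and $\{aa^\top/4:a\in K\}$. Call a query *centered* if $b_t=-a_t^\top\hat\theta_t$. The maximizers in step 3 of DURM are exactly the centered queries whose direction maximizes $|a^\top u_t|$ over $K$.

**Lemma A.5.** *Let the prior be Gaussian. Suppose the queries are centered and their directions form a deterministic sequence with $\frac1{4t}\sum_{s<t}a_sa_s^\top\to M\succ0$. Then $\Lambda_t/t\to M$. In particular, each of $H^*$ and $\lambda^*$ is attainable.*

*Proof.* Lemma A.1 gives $\|\hat\theta_t\|=O(\sqrt{\log t})$. By (1), $\min_{s<t}g_s\ge t^{-o(1)}$, so $\lambda_{\min}(J_t)\ge t^{1-o(1)}$. Then (5) gives $\hat\theta_t\to\theta^*$, and therefore $g_t\to1/4$. Now use (4).

For the last claim, an optimal matrix in $\mathcal M$ is positive definite and, by scaling, puts no weight on $0$. It is thus a finite convex combination of matrices $aa^\top/4$. Schedule those directions with the corresponding frequencies. □

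**Proof of Theorem 4.4.** If the unit vector $u$ minimizes $\sigma_{\theta^*}$, then $u^\top Mu\le r^2$ for all $M\in\mathcal M$. Hence $\lambda^*\le r^2\le d\rho$.

Now let $K$ be a symmetric convex body and $S=K/2$. Let $A$ attain $\rho$, and put $B=A^{-1}$. Then $z^\top Bz\ge1$ on $\partial S$, and $\rho\operatorname{tr}B=1$.

*Part 1.* We claim that $\rho I\in\operatorname{conv}\{zz^\top:z\in\partial S\}$; compare Klartag (2003). If not, separation gives a symmetric $W$ with

$$c:=\min_{z\in\partial S}z^\top Wz>\rho\operatorname{tr}W.$$

Adding a large multiple of $B$ to $W$ preserves this inequality and makes $c>0$. Then $W\succ0$ and $\{z:z^\top Wz\le c\}\subseteq S$. So $cW^{-1}$ is feasible with value $c/\operatorname{tr}W>\rho$, a contradiction.

Write $\rho I=\sum_iw_iz_iz_i^\top$ as a finite convex combination with $z_i\in\partial S$. Ask centered queries with directions $2z_i$, scheduled with limiting frequencies $w_i$. Lemma A.5 gives $\Lambda_t/t\to\rho I$. Let $u_t$ be a unit outer normal to $K$ at $a_t$. Then $x_t$ is a maximizer in step 3, and $u_t^\top\Lambda_tu_t/\lambda_{\min}(\Lambda_t)\to1$. This is therefore an inexact DURM algorithm.

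*Part 2.* If $S$ is not an ellipsoid, some $z_1\in\partial S$ has $z_1^\top Bz_1>1$. Extend it to an orthogonal basis $z_1,\dots,z_d$ of points of $\partial S$. Averaging the matrices $z_iz_i^\top$ with weights proportional to $\|z_i\|^{-2}$ gives some $\lambda I\in\mathcal M$ with $\lambda\operatorname{tr}B>1$. Hence $H^*\ge\lambda^*\ge\lambda>\rho$.

If $S=\{z:z^\top A_0^{-1}z\le1\}$, then $\mathcal M=\{M\succeq0:\operatorname{tr}(A_0^{-1}M)\le1\}$. It follows that

$$\rho=\lambda^*=1/\operatorname{tr}A_0^{-1},\qquad H^*=(\det A_0)^{1/d}/d.$$

By the AM–GM inequality, these agree exactly when $A_0$ is a multiple of $I$. □

**Proof of Proposition 4.5.** On $K$ we have $\|a\|^2\le d^{1-2/q}$, so $\operatorname{tr}M\le d^{1-2/q}/4$ on $\mathcal M$. The uniform design on $d^{-1/q}\{\pm1\}^d$ has matrix $d^{-2/q}I/4$. By the trace bound, this is the unique optimal matrix for both criteria, and $H^*=d^{-2/q}/4$.

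For a coordinate vector $e_j$, the only maximizers of $|a^\top e_j|$ on $K$ are $\pm e_j$. By induction, $\Lambda_t$ stays diagonal and every $a_t$ is a signed coordinate vector. Hence $\operatorname{tr}\Lambda_t\le t/4+O(1)$ and $\limsup H_t\le1/(4d)$. Since $K$ contains the Euclidean unit ball, Theorem 4.2 gives $\liminf H_t\ge1/(4d)$. □

**Proof of Theorem 4.6.** The queries are centered and $\hat\theta_t\to\theta^*$, so $g_t\to1/4$. Every limit point $(u,v)$ of $(u_t,\sqrt{g_t}\,a_t)$ therefore has $\|v\|^2=\alpha^2/4$ and $(v^\top u)^2\ge(1-1/d)\|v\|^2$.

Take $Q$ as in (7) and let $m=\lambda_{\min}(Q^2)\le1$. Since $Q$ fixes $u$ and preserves $u^\perp$,

$$\|Qv\|^2\ge(v^\top u)^2+m\big(\|v\|^2-(v^\top u)^2\big)\ge\frac{\alpha^2}{4d}(d-1+m)\ge\frac{\alpha^2}{4d}\operatorname{tr}Q^2.$$

Lemma A.4 with $B=I$, followed by (4), gives $\liminf H_t\ge\alpha^2/(4d)$. Since $\operatorname{tr}M\le\alpha^2/4$ on $\mathcal M$, we have $H^*\le\alpha^2/(4d)$, and Theorem 4.3 gives the limit.

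For sharpness, take $0<c<1-1/d$ and $K=\{a:\|a\|=\alpha,\ (a^\top e_d)^2\ge(1-c)\alpha^2\}$. Every direction is within angle $\arccos\sqrt c$ of these two caps, so the hypothesis holds with $c$ in place of $1-1/d$. But every $M\in\mathcal M$ has $\sum_{j<d}M_{jj}\le c\alpha^2/4$, so $M\ne\frac{\alpha^2}{4d}I$. The equality case of AM–GM then gives $H^*<\alpha^2/(4d)$. □

### A.3. Proofs for Section 4.3

Define

$$S_t=\sum_{s<t}(f_s-\tfrac12)^2,\qquad\hat S_t=\sum_{s<t}\big(f(x_s,\hat\theta_t)-\tfrac12\big)^2.$$

**Lemma A.6.** *Under any algorithm, along any sequence of times on which $\lambda_{\min}(J_t)/t$ stays away from zero,*

$$t\|\hat\theta_t-\theta^*\|^2+|\ell_t(\hat\theta_t)|+\big(S_t^{1/2}-\hat S_t^{1/2}\big)^2=O(\log\log t).$$

*Along the same times, $\operatorname{tr}\Lambda_t\le\alpha^2(t/4-\hat S_t)+O(1)$, with equality if all $\|a_s\|=\alpha$.*

*Proof.* By (5), $w=\hat\theta_t-\theta^*\to0$. The score $\nabla\ell_t(\theta^*)$ is a martingale with bounded increments. The maximal Azuma inequality on dyadic blocks shows that it is $O(\sqrt{t\log\log t})$. The first-order condition at $\hat\theta_t$ and (1) give

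$$e^{-\alpha\|w\|}w^\top J_tw\le w^\top\big(\nabla\ell_t(\theta^*)+\nabla\log p(\hat\theta_t)\big),$$

so $t\|w\|^2=O(\log\log t)$. Maximality of $\hat\theta_t$ and concavity of $\ell_t$ give $-C\le\ell_t(\hat\theta_t)\le w^\top\nabla\ell_t(\theta^*)$. The triangle inequality gives $|S_t^{1/2}-\hat S_t^{1/2}|\le\alpha\sqrt t\,\|w\|/4$. The trace statement follows from $g=\frac14-(f-\frac12)^2$. □

We also use an identity for forecasts. Let $q_s\in(0,1)$ be determined by $\mathcal D_{s-1}$. Let $G_t$ be the log-likelihood ratio, given $\mathcal D_{t-1}$, of the true law to the law $\mathbb Q$ under which $y_s\sim\mathrm{Bern}(q_s)$. Put $\omega_s=\operatorname{logit}f_s-\operatorname{logit}q_s$ and $k_s=\mathrm{KL}(\mathrm{Bern}(f_s)\|\mathrm{Bern}(q_s))$. Then

$$G_t=\sum_{s<t}k_s+\sum_{s<t}\omega_s(y_s-f_s).$$

The last sum is a martingale with predictable variation $\sum_{s<t}g_s\omega_s^2$. Taylor's formula gives $e^{-|\omega_s|}g_s\omega_s^2/2\le k_s\le\omega_s^2/8$. On paths where $(\omega_s)$ is bounded, the martingale strong law therefore yields

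$$G_t=(1+o(1))\sum_{s<t}k_s+O(1).\tag{9}$$

When $q_s=1/2$, we have $k_s=(2+o(1))(f_s-\frac12)^2$ as $\omega_s\to0$.

**Proof of Theorem 4.7.** Exact DURM asks centered queries with $a_t=\pm\alpha u_t$. By Theorem 4.2, $\hat\theta_t\to\theta^*$ and $\liminf\lambda_{\min}(\Lambda_t)/t\ge\alpha^2/(4d)$. So Lemma A.6 applies at all large times, and its trace bound gives $\Lambda_t/t\to\frac{\alpha^2}{4d}I$.

*Step 1: the trace.* Take $q_s=1/2$, so that $\omega_s=a_s^\top(\theta^*-\hat\theta_s)\to0$. The function $\Psi_t(\theta)=\log p(\theta)+\ell_t(\theta)+G_t$ is maximized at $\hat\theta_t$. With the sign determined by $y_t$,

$$\Psi_{t+1}(\hat\theta_t+w)=\Psi_t(\hat\theta_t+w)+\log\big(2\phi(\pm a_t^\top w)\big).$$

Uniformly on the shrinking ball $\|w\|\le\|\hat\theta_{t+1}-\hat\theta_t\|+t^{-1/2}$, Taylor's formula and (1) give

$$\Psi_{t+1}(\hat\theta_t+w)-\Psi_t(\hat\theta_t)=\pm\tfrac12a_t^\top w-(1+o(1))\frac{\alpha^2t}{8d}\|w\|^2.$$

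Maximizing over this ball yields $\Psi_{t+1}(\hat\theta_{t+1})-\Psi_t(\hat\theta_t)=(1+o(1))d/(2t)$. Summing and using Lemma A.6, we get $G_t\sim\frac d2\log t$. By (9), $S_t\sim\frac d4\log t$. Lemma A.6 then gives $\hat S_t\sim\frac d4\log t$ and

$$\frac{\operatorname{tr}\Lambda_t}d=\frac{\alpha^2t}{4d}-\Big(\frac{\alpha^2}4+o(1)\Big)\log t.\tag{10}$$

*Step 2: the spread of the eigenvalues.* Let $V_t=\frac14\sum_{s<t}a_sa_s^\top$, and let $W_t$ be its traceless part. We have $\|\Lambda_t-V_t\|\le\alpha^2\hat S_t+O(1)=O(\log t)$. A traceless symmetric matrix $W$ satisfies $\lambda_{\min}(W)\le-\|W\|_F/d$. Hence

$$u_t^\top W_tu_t\le-\|W_t\|_F/d+O(\log t).$$

On the other hand,

$$\|W_{t+1}\|_F^2\le\|W_t\|_F^2+\tfrac{\alpha^2}2u_t^\top W_tu_t+\tfrac{\alpha^4}{16}.$$

So $\|W_t\|_F$ cannot increase while it exceeds $C\log t$, and it changes by at most $\alpha^2/4$ per step. Thus $\|W_t\|_F=O(\log t)$.

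The eigenvalues of $\Lambda_t$ are therefore of order $t$ and differ by $O(\log t)$. Their geometric and arithmetic means differ by $O(\log^2t/t)$, and (10) proves the theorem. □

**Proof of Theorem 4.8.** Fix a rational $c\in(0,\alpha^2/4)$. Call $t$ *good* if $tH_t\ge\alpha^2t/(4d)-c\log t$. This event is determined by $\mathcal D_{t-1}$. It suffices to show that, for almost every $\theta^*$, there are almost surely finitely many good times.

By (4), $\|\Lambda_t\|=O(t)$. Along good times, the determinant bound then keeps $\lambda_{\min}(\Lambda_t)/t$, and hence $\lambda_{\min}(J_t)/t$, eventually away from zero. Lemma A.6 and $tH_t\le\operatorname{tr}\Lambda_t/d$ give

$$S_t\le(cd/\alpha^2+o(1))\log t\quad\text{along good times.}\tag{11}$$

Choose $\varepsilon>0$ and $\gamma$ with $(2+\varepsilon)cd/\alpha^2<\gamma<d/2$. For a small $\eta>0$, cover $\mathbb R^d$ by countably many balls of radius $\eta^2/\alpha$. Fix one such ball $U$, with center $\theta_0$, and define

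$$q_s=\begin{cases}1/2&\text{if }|a_s^\top\theta_0+b_s|\le\eta,\\ f(x_s,\theta_0)&\text{otherwise.}\end{cases}$$

Let $\theta^*\in U$. In the first case, $|\omega_s|\le2\eta$. In the second, $|\omega_s|\le\eta^2$, so $k_s\le\eta^4/8$, while $|f_s-\frac12|\ge\eta/10$. If $\eta$ is small enough in terms of $\varepsilon$, both cases give $k_s\le(2+\varepsilon)(f_s-\frac12)^2$. By (9) and (11), $G_t\le\gamma\log t$ at all large good times.

Let $\tau_j$ be the first good time in $[2^j,2^{j+1})$, if there is one. Define

$$F_j=\{\tau_j\text{ exists},\ \|\hat\theta_{\tau_j}-\theta^*\|\le j2^{-j/2}\},\qquad E_j=F_j\cap\{G_{\tau_j}\le\gamma\log2^{j+1}\}.$$

By the preceding paragraph and Lemma A.6, infinitely many good times force infinitely many $E_j$, up to a null set. A change of measure at the bounded stopping time $\tau_j$ gives

$$\mathbb P_{\theta^*}(E_j)\le2^{\gamma(j+1)}\,\mathbb Q(F_j).$$

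The law $\mathbb Q$ and the statistic $\hat\theta_{\tau_j}$ do not depend on $\theta^*\in U$. Integrating over $\theta^*$ and applying Fubini's theorem, we obtain

$$\int_U\mathbb P_{\theta^*}(E_j)\,d\theta^*\le C_d\,j^d\,2^{(\gamma-d/2)j},$$

where $C_d$ depends only on $d$. The right side is summable, so $\sum_j\mathbb P_{\theta^*}(E_j)<\infty$ for almost every $\theta^*\in U$. The Borel–Cantelli lemma, with a countable union over $U$ and $c$, completes the proof. □
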